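\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Heisenberg-Limited Estimation of Two Parameters is Inadmissible under Least Squares Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariant measurement is the accepted optimum for estimating a shift of a pure quantum state. It is minimax and, with the best probe, it attains the Heisenberg limit. We ask whether it is admissible, or whether another strategy can be better for every value of the unknown shift. We prove that the Heisenberg-limited strategy is admissible for one parameter and inadmissible for two or more. Thus Stein's paradox, which classically needs three parameters, here needs only two. In two dimensions no post-processing of the data helps: the measurement itself must change. We construct a dominating protocol that uses independent probes and one round of classical feed-forward, and we show that its improvement decays at the best possible rate. These results are part of a classification. If the error of the covariant measurement of $d$ commuting shifts has tail probability of order $L^{-\alpha}$, then it is admissible if and only if $d\leq\min(\alpha-2,2)$. In particular, homodyne estimation of the displacements of two single photons is inadmissible, and there are quantum clocks for which the paradox occurs with a single parameter.
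\end{abstract}

\section{Introduction}
A minimal demand on an estimation strategy is admissibility: no alternative should be at least as accurate for every parameter value and more accurate for some. Stein discovered that natural strategies can fail this demand \cite{Stein56,JS61}. Suppose that one observes an unknown vector plus centred noise. Reporting the observation is admissible in one and two dimensions \cite{Stein59,JS61,BF74} but, under mild conditions, inadmissible in three or more \cite{Brown66}. Brown traced this threshold to the recurrence of Brownian motion \cite{Brown71}.

In quantum estimation one also chooses the measurement, so a strategy has many more competitors. Salmon, Strelchuk and Arvidsson-Shukur \cite{SSA23} developed a risk-based comparison of measurement-estimator pairs, and they asked which estimators are admissible for a given parametrised state. They motivated their framework with two separate examples, the James-Stein estimator and Heisenberg-limited phase estimation. Later works have applied James-Stein shrinkage to quantum data \cite{FY23,SSA24,RMD26}. They post-process a given measurement of three or more parameters, and so inherit the classical threshold. The inadmissibility of maximum-likelihood tomography \cite{FBK18} also concerns post-processing. On the other hand, the covariant measurement of a shift is known to be optimal among covariant strategies \cite{Holevo82,Holevo03}, and it attains the $\pi$-corrected Heisenberg limit \cite{BW00,GDWB20,GD22}. We know of no previous work that determines its admissibility among all quantum strategies.

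Here we show that the threshold is not the classical one. We give a test for admissibility and a test for inadmissibility, each valid for every pure probe of finite minimax risk. Together they decide the question whenever the error has a power-law tail or a finite fourth moment. We then show that Heisenberg-limited probes always lie on the inadmissible side as soon as there are two parameters. For example, take two independent sensors that estimate two unrelated frequencies, each admissibly and at the Heisenberg limit. Their total error decreases, for \textit{every} value of the frequencies, if the outcome of one sensor is used to choose the measurement of the other.

\section{Technical Background}
Our parameter space is $\Theta=\R^d$ and our loss is least squares. A measurement followed by an estimator is described by a single POVM $M$ on $\R^d$, whose outcome is the estimate. We call $M$ a strategy. For a parametrised state $\rho(\theta)$, its risk is
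\begin{equation}
R(M,\theta)=\int |x-\theta|^2\,\Tr[\rho(\theta)M(dx)].
\end{equation}
A strategy $F$ dominates $M$ if $R(F,\theta)\leq R(M,\theta)$ for all $\theta$, with strict inequality somewhere. An undominated strategy is admissible. This is the order on measurement-estimator pairs of \cite{SSA23}, as opposed to their order on measurements alone.

We consider shifts generated by commuting observables $P=(P_1,\dots,P_d)$. In a representation that diagonalises $P$, our states are
\begin{equation}\label{eq:model}
\psi_\theta(p)=e^{-i\theta\cdot p}\,\psi(p),\qquad p\in\R^d .
\end{equation}
A $\theta$-independent unitary removes the phase of $\psi$. We therefore define a \textit{probe} to be a unit vector $\psi\in L^2(\R^d)$ with $\psi\geq0$ and $\nabla\psi\in L^2$. The \textit{covariant strategy} $M_*$ measures $X=i\nabla_p$ and reports the result \cite{Holevo82,Holevo03}. Its outcome is $\theta+Z$. The error $Z$ has a symmetric, $\theta$-independent density, the squared modulus of the unitary Fourier transform of $\psi$. Hence the risk of $M_*$ is the constant
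\begin{equation}
R_*=\E|Z|^2=\|\nabla\psi\|^2 .
\end{equation}

The following Lemma is a minimax version of Holevo's bound \cite{Holevo03}. It shows that $M_*$ is minimax, and that \eqref{eq:model} covers every pure state whose shift can be estimated with bounded risk. It is proved in Appendix \ref{app:adm}.

\begin{lemma}\label{lem:minimax}
Let $\rho$ be any state, and let $\mu$ be the joint distribution in $\rho$ of commuting observables $P$. Suppose that a strategy for $e^{-i\theta\cdot P}\rho\, e^{i\theta\cdot P}$ has risk at most $r<\infty$ everywhere. Then $\mu=\psi^2dp$ for a probe $\psi$ with $\|\nabla\psi\|^2\leq r$. Moreover, some strategy for $\psi_\theta$ has the same risk function.
\end{lemma}

We also record what post-processing alone can achieve. The first claim below is classical, up to the precise moment condition \cite{Stein59,JS61,BF74}. Appendix \ref{app:classical} gives a short proof of both claims.

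\begin{lemma}\label{lem:classical}
Let $Z$ be any centred random vector with a density and with $\E|Z|^2=R_*<\infty$. Suppose that an estimator based on $\theta+Z$ has risk $R(\theta)\leq R_*$ for all $\theta$. If $d\leq2$, then $R\equiv R_*$. In any dimension, $\inf_{|\theta|\leq L}[R_*-R(\theta)]=O(L^{-2})$ as $L\to\infty$.
\end{lemma}

Throughout, $c$ and $C$ are positive constants that may depend on $d$ and on the probe, and may change from line to line. We write $A(L)\asymp B(L)$ if $cB\leq A\leq CB$ for all large $L$. We write $\E[Y;\mathcal A]$ for the expectation of $Y$ times the indicator of an event $\mathcal A$.

\section{Admissibility of the Covariant Measurement}
By Lemma \ref{lem:classical}, the tail of $Z$ is irrelevant to post-processing in one and two dimensions. Once the measurement may change, the tail sets the critical dimension.

\begin{theorem}\label{thm:main}
Let $\psi$ be a probe on $\R^d$.
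\begin{enumerate}[label=(\roman*)]
\item If $d\leq2$ and $\Prob(|Z|>L)=O(L^{-d-2})$, then $M_*$ is admissible.
\item If $d\leq2$ and $\Prob(|Z|>L)\asymp L^{-\alpha}$ with $2<\alpha<d+2$, then $M_*$ is inadmissible.
\item If $d\geq3$, then $M_*$ is inadmissible.
\end{enumerate}
In cases (ii) and (iii), some strategy has risk strictly below $R_*$ at every $\theta$. In particular, if $\Prob(|Z|>L)\asymp L^{-\alpha}$, then $M_*$ is admissible if and only if $d\leq\min(\alpha-2,2)$.
\end{theorem}

Note that $\alpha>2$ is automatic, since $R_*$ is finite. Case (iii) is expected from the classical theory \cite{Brown66}. Case (ii) can only be realised by changing the measurement.

As a first example, consider two optical modes, each holding one photon and displaced by an unknown amount along one quadrature. The wavefunction is proportional to $p_1p_2e^{-|p|^2/2}$, and $\psi$ is its modulus. Taking the modulus does not change $\|\nabla\psi\|$, so reporting the two homodyne outcomes has the minimax risk $R_*$. These outcomes have Gaussian tails, and no estimator based on them dominates this strategy. However, the Fourier transform of $|p|e^{-p^2/2}$ is asymptotic to a non-zero multiple of $x^{-2}$. Hence $\alpha=3$, and homodyne estimation is inadmissible. By case (i), it is admissible for one photon, and also for two coherent states.

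As a second example, consider a clock with energy wavefunction proportional to $p^ae^{-p}$ on $p>0$, where $a>1/2$. The error of the covariant time measurement has density proportional to $(1+x^2)^{-a-1}$, so $\alpha=2a+1$. This way of reading the clock is therefore admissible if and only if $a\geq1$. For $a<1$, Stein's paradox occurs with one parameter.

Theorem \ref{thm:main} rests on two tests that need no assumption on the tail. Write $\psi^k(p)=\psi(p+k)$ and define
\begin{equation}
W(L)=\E\big[|Z|^2\min(1,|Z|^2/L^2)\big],\qquad
\Phi(k)=\int\frac{|\psi\nabla\psi^k-\psi^k\nabla\psi|^2}{\psi^2+(\psi^k)^2}\,dp ,
\end{equation}
with $0/0=0$. To quantify inadmissibility, let $\Gamma(L)$ be the supremum of those $\gamma\geq0$ for which some strategy has risk at most $R_*$ everywhere and at most $R_*-\gamma$ on $\{|\theta|\leq L\}$.

\begin{theorem}\label{thm:tests}
Let $\psi$ be any probe.
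\begin{enumerate}[label=(\roman*)]
\item We have $\Gamma(L)\leq CW(L)$. If $\sum_{n\geq0}[2^{nd}W(2^n)]^{-1}=\infty$, then $M_*$ is admissible.
\item Suppose that $I(L)=L^d\int_{|k|\leq1/L}\Phi(k)^{-1}dk$ is finite. Then $\Gamma(L)\geq c/I(L)$, and some strategy has risk strictly below $R_*$ at every $\theta$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:tests} is proved in Appendices \ref{app:adm} and \ref{app:inadm}, and Theorem \ref{thm:main} in Appendix \ref{app:main}. We outline the arguments here.

\begin{proof}[Proof Sketch]
For admissibility, we dilate a competing strategy to commuting observables $Y$. Its risk differs from $R_*$ by a term linear in $Y-X$ and a positive quadratic term. Because $Y-X$ is symmetric, the linear term nearly averages to zero over large balls. Comparing the two terms on dyadic balls shows that domination forces the series in (i) to converge.

For inadmissibility, the obstacle is that improvements to different coordinates may require incompatible measurements. We overcome it with the square-root measurement \cite{HW94}. Its Bayes risk is known to be within a factor of two of the optimum \cite{MLW25,ABR25}, which is too coarse here, as our gains are small compared with $R_*$. We bound its \textit{gain} over $M_*$ from below by a quadratic form in the prior, with Fourier multiplier $\Phi$. A separation argument then turns gains for all priors into one dominating strategy. Finally, we use $\psi\geq0$ to bound $\Phi$ from below in terms of the tail of $Z$.
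\end{proof}

The following heuristic is not used in the proofs. The part of the probe near $p$ has a characteristic error of size $|\nabla\psi|/\psi$, which diverges where $\psi$ vanishes. One would like to shrink only these badly localised parts, but measuring $X$ erases the information that identifies them. Thus $P$ acts like an ancillary statistic that is incompatible with the data. In classical problems that do have an ancillary statistic, failure of a moment condition can also cause inadmissibility \cite{Perng70,Fox81}. The critical exponents $3$ and $4$ in Theorem \ref{thm:main} echo the moment conditions for such problems in \cite{Stein59,JS61}.

\section{Inadmissibility at the Heisenberg Limit}
We now let the experimenter choose the probe. Suppose that $d$ qubits with Hamiltonians $\theta_j|1\rangle\langle1|$ are available for unit time. An ancilla can control the time $p_j\in[0,1]$ that qubit $j$ spends in $|1\rangle$. This realises \eqref{eq:model} exactly, for any probe supported in the unit cube. If the qubits share one time budget, the cube is replaced by a simplex.

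In general, let $K\subset\R^d$ be non-empty, bounded, open and convex. A \textit{protocol} consists of an initial state in which $P$ is supported in the closure of $K$, together with a strategy for the shifted state. The initial state may be mixed or entangled with ancillas. By Lemma \ref{lem:minimax}, the minimax risk over protocols is the lowest Dirichlet eigenvalue $\lambda(K)$ of $-\Delta$ on $K$. It is attained by the ground state together with $M_*$. We call this the \textit{Heisenberg-limited protocol}. For $K=(0,1)$ it uses the sine state $\sqrt2\sin(\pi p)$ and has risk $\pi^2$. This is the $\pi$-corrected Heisenberg limit \cite{BW00,GDWB20}; see \cite{GD22} for several parameters.

\begin{theorem}\label{thm:HL}
For every such $K$, the Heisenberg-limited protocol is admissible among all protocols if and only if $d=1$. For $d\geq2$, it is dominated by a protocol with the same probe, and $\Gamma(L)\asymp1/L$.
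\end{theorem}
\begin{proof}[Proof Sketch]
The gradient of the ground state jumps at the boundary of $K$. We show that this forces $W(L)\asymp1/L$, $\alpha=3$ and $\Phi(k)\geq c|k|$ for small $k$. We then apply Theorem \ref{thm:tests}. The details are in Appendix \ref{app:HL}.
\end{proof}

Even for $d\geq3$, changing the measurement does qualitatively better than classical shrinkage. The improvement has order $1/L$, whereas post-processing gives at most $O(1/L^2)$ by Lemma \ref{lem:classical}. The improvement vanishes at infinity, so the worst-case Heisenberg limit is respected.

The proof of Theorem \ref{thm:tests}(ii) is not constructive, but for the cube we can write down a dominating protocol. For an integer $a\geq2$, let $B_a$ be the integral operator on $(0,1)$ with kernel $ig_a(p,q)$, where
\begin{equation}\label{eq:kernel}
g_a(p,q)=\frac2\pi\,\frac{(q-p)^2}{\sin\pi(q-p)}\,\frac{[1-a(p+q)]_+}{(p+q)^3}.
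\end{equation}
Prepare $d\geq2$ independent sine states, let them evolve, and proceed as follows.
\begin{enumerate}[label=(\roman*)]
\item Choose $j\in\{1,\dots,d\}$ uniformly at random.
\item Measure every other sensor covariantly, and report the outcomes $y\in\R^{d-1}$ unchanged.
\item Put $a=2+\lfloor|y|\rfloor$. Measure $X-\epsilon B_a$ on sensor $j$, and report the outcome.
\end{enumerate}
In the last step, measuring a symmetric operator means measuring a self-adjoint extension of it on a larger space.

\begin{theorem}\label{thm:explicit}
For each $d\geq2$ there are $\epsilon,c>0$ such that this protocol has risk
\begin{equation}
R(\theta)\leq d\pi^2-\frac{c}{1+|\theta|}\qquad\text{for all }\theta\in\R^d .
\end{equation}
\end{theorem}

The proof, in Appendix \ref{app:explicit}, is a direct calculation that is independent of our other results. The protocol uses no entanglement between the sensors. By Theorem \ref{thm:HL}, the rate $1/|\theta|$ cannot be improved, even with entanglement.

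\section{Conclusion}
We have shown that the freedom to choose a measurement changes the dimension at which Stein's paradox begins. For pure probes with power-law error tails, the first inadmissible dimension can be one, two or three, and we have determined which. At the Heisenberg limit it is always two. Thus admissibility among post-processings does not imply admissibility among quantum strategies, and two admissible sensors can be jointly inadmissible.

Several questions remain. We have not shown that the two tests of Theorem \ref{thm:tests} decide every probe with an irregular tail. Our classification does not treat a fixed mixed probe or non-commuting generators. Finally, the one-parameter admissibility in Theorem \ref{thm:HL} does not cover schemes that interleave the evolution with arbitrary controls. Our inadmissibility results are unaffected by allowing such schemes.

\appendix

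\section{A Truncated Gradient Inequality}\label{app:grad}
This section contains two estimates that exploit $\psi\geq0$. We first collect some facts that are used in all the proofs.

By Plancherel's theorem, $\|g(X)\psi\|^2=\E|g(Z)|^2$. Also $\nabla=-iX$ and $\psi^k=e^{-ik\cdot X}\psi$. The function $W$ is non-increasing and tends to zero. We write $\hat f(k)=\int f(\theta)e^{-ik\cdot\theta}d\theta$.

By uniqueness of the Fourier transform, the closed span of the $\psi_\theta$ is $\mathcal H_0=L^2(\{\psi>0\})$. The gradient of an $H^1$ function vanishes almost everywhere on its zero set, so each $\partial_j\psi$ lies in $\mathcal H_0$.

For a scalar or vector $u$ and for $v\geq0$, put
\begin{equation}
Q(u,v)=\frac{|u|^2}{|u|+v}.
\end{equation}
This function is $1$-Lipschitz in each argument. The next Lemma is a truncated form of an inequality of Lions and Villani \cite{LV95}.

\begin{lemma}\label{lem:LV}
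Let $m=(\psi+\psi^k)/2$ for some $k\in\R^d$, and let a prime denote the derivative along a fixed unit vector. Then $\|Q(m',Lm)\|\leq5\sqrt{W(L)}$ for all $L>0$.
\end{lemma}
\begin{proof}
Let $v=e^{-|X|^2/L^2}m$. This is a Gaussian smoothing of $m$, so $v>0$ and all its derivatives lie in $L^2\cap L^\infty$. For $\delta>0$, integration by parts gives
\begin{equation}
\int\frac{(v')^4}{(v+\delta)^2}=3\int\frac{(v')^2v''}{v+\delta}.
\end{equation}
Applying Cauchy-Schwarz and letting $\delta\to0$, we get $\|(v')^2/v\|\leq3\|v''\|$. Since $Q(v',Lv)\leq(v')^2/(Lv)$, the Lipschitz property gives
\begin{equation}
\|Q(m',Lm)\|\leq\|m'-v'\|+L\|m-v\|+3\|v''/L\| .
\end{equation}
Each of $m'-v'$, $L(m-v)$ and $v''/L$ has the form $g(X)\psi$ with $|g(x)|\leq|x|\min(1,|x|/L)$. Each therefore has norm at most $\sqrt{W(L)}$.
\end{proof}

\begin{lemma}\label{lem:score}
For each $L>0$ there is a bounded real vector field $S$ such that, for all $k$,
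\begin{equation}
\|\nabla\psi^k-\psi^kS\|\leq C(1+L|k|)^2\sqrt{W(L)} .
\end{equation}
\end{lemma}
\begin{proof}
Take $S=L\nabla\psi/(|\nabla\psi|+L\psi)$ and let $q=Q(\nabla\psi,L\psi)$. Then
\[
|S|\leq L,\qquad|\nabla\psi-\psi S|=q,\qquad|\nabla\psi|\,|S|=Lq .
\]
Since $q\leq\sum_jQ(\partial_j\psi,L\psi)$, Lemma \ref{lem:LV} gives $\|q\|\leq C\sqrt{W(L)}$. Now write
\begin{equation}
\nabla\psi^k-\psi^kS=(\nabla\psi-\psi S)-(k\cdot\nabla\psi)S+(\nabla\psi^k-\nabla\psi)-(\psi^k-\psi-k\cdot\nabla\psi)S .
\end{equation}
The first two terms have norms at most $\|q\|$ and $L|k|\|q\|$. For the last two, use $|e^{-is}-1|\leq\min(2,|s|)$ and $|e^{-is}-1+is|\leq|s|\min(2,|s|)$. Their norms are at most $(2+L|k|)\sqrt{W(L)}$ and $L|k|(2+L|k|)\sqrt{W(L)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:tests}(i) and Lemma \ref{lem:minimax}}\label{app:adm}
In the spirit of Blyth \cite{Blyth51}, we average the risk of a competitor against wide weights.

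Let $M$ be a strategy with bounded risk. By Naimark's dilation theorem \cite{Holevo82,AG}, $M$ is the compression of the joint spectral measure of commuting self-adjoint operators $Y=(Y_1,\dots,Y_d)$ on a larger space. Finite risk puts each $\psi_\theta$ in their domains. Define
\begin{equation}
\chi_\theta=(X-\theta)\psi_\theta=ie^{-i\theta\cdot p}\nabla\psi,\qquad b_\theta=(Y-X)\psi_\theta,\qquad h(\theta)=-2\re\langle\chi_\theta,b_\theta\rangle .
\end{equation}
Here $\chi_\theta$ and $b_\theta$ are $d$-tuples of vectors, and their inner products are summed over components. Then
\begin{equation}\label{eq:risk}
R(M,\theta)=\|\chi_\theta+b_\theta\|^2=R_*-h(\theta)+\|b_\theta\|^2 .
\end{equation}
The map $\theta\mapsto b_\theta$ is bounded. It is measurable, since truncating $Y$ exhibits it as a pointwise limit of continuous maps. As $X_j$ and $Y_j$ are symmetric,
\begin{equation}\label{eq:sym}
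\langle\psi_\phi,b_{\theta,j}\rangle=\langle b_{\phi,j},\psi_\theta\rangle\qquad\text{for all }\theta,\phi,j .
\end{equation}
Fix a smooth $f$ with $0\leq f\leq1$, equal to $1$ on $|\theta|\leq1$ and to $0$ on $|\theta|\geq2$. Put $f_L(\theta)=f(\theta/L)$.

\begin{lemma}\label{lem:average}
For all $L>0$,
\begin{equation}
\Big|\int f_L^2\,h\,d\theta\Big|\leq C\sqrt{W(L)}\int f_L\|b_\theta\|\,d\theta .
\end{equation}
The same holds for any translate of $f_L$.
\end{lemma}
\begin{proof}
For a bounded real vector field $S$, define
\begin{equation}
\eta_\theta(p)=\frac{i\psi_\theta(p)}{(2\pi)^d}\int\hat f_L(k)e^{ik\cdot\theta}S(p-k)\,dk .
\end{equation}
We claim that $\re\int f_L(\theta)\langle\eta_\theta,b_\theta\rangle d\theta=0$.

First let $S$ be smooth and compactly supported. Then $S(p)=\int\sigma(t)e^{-it\cdot p}dt$, with $\sigma$ integrable and $\sigma(-t)=\overline{\sigma(t)}$. Hence $\eta_\theta=i\int\sigma(\phi-\theta)f_L(\phi)\psi_\phi\,d\phi$, and
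\begin{equation}
\int f_L\langle\eta_\theta,b_\theta\rangle d\theta=-i\sum_j\iint f_L(\theta)f_L(\phi)\,\sigma_j(\theta-\phi)\,\langle\psi_\phi,b_{\theta,j}\rangle\,d\theta\,d\phi .
\end{equation}
By \eqref{eq:sym}, conjugating the integrand has the same effect as exchanging $\theta$ and $\phi$. The double integral is therefore real, which proves the claim in this case. A general $S$ is a bounded almost-everywhere limit of such fields, so the claim follows by dominated convergence.

Now take $S$ from Lemma \ref{lem:score}. We have
\begin{equation}
f_L(\theta)\chi_\theta-\eta_\theta=\frac{ie^{-i\theta\cdot p}}{(2\pi)^d}\int\hat f_L(k)e^{ik\cdot\theta}\big[\nabla\psi(p)-\psi(p)S(p-k)\big]dk .
\end{equation}
The bracket has norm $\|\nabla\psi^k-\psi^kS\|$, and $\int|\hat f_L(k)|(1+L|k|)^2dk$ does not depend on $L$. Thus $\|f_L(\theta)\chi_\theta-\eta_\theta\|\leq C\sqrt{W(L)}$ for every $\theta$. By the claim,
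\[
\int f_L^2h=-2\re\int f_L\langle f_L\chi_\theta-\eta_\theta,b_\theta\rangle ,
\]
and the result follows. Translating $f_L$ does not change $|\hat f_L|$.
\end{proof}

Combine Lemma \ref{lem:average} with \eqref{eq:risk}, and maximise pointwise over the value of $f_L\|b_\theta\|$. For every strategy of bounded risk, this gives
\begin{equation}\label{eq:avgain}
\int f_L^2\,[R_*-R(M,\theta)]\,d\theta\leq\int_{|\theta|\leq2L}\Big(C\sqrt{W(L)}\,f_L\|b_\theta\|-f_L^2\|b_\theta\|^2\Big)d\theta\leq CL^dW(L).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tests}(i)]
The bound $\Gamma(L)\leq CW(L)$ follows at once from \eqref{eq:avgain}.

Suppose that $R(M,\cdot)\leq R_*$, so that $h\geq\|b_\theta\|^2$. Put $a_n=2^{nd}W(2^n)$. We first show that $\sum_n1/a_n<\infty$ unless $h=0$ almost everywhere.

If $h$ is not almost everywhere zero, choose a point whose unit ball carries a positive integral of $h$. Let $F_n$ be the integral of $h$ over the ball of radius $2^n$ about this point. Put $E_0=F_0>0$ and $E_n=F_n-F_{n-1}$. We apply Lemma \ref{lem:average} with $L=2^n$ and $\|b_\theta\|\leq\sqrt h$, in two ways. First, Cauchy-Schwarz gives $\int f_L^2h\leq C\sqrt{a_n}(\int f_L^2h)^{1/2}$, and so $F_n\leq Ca_n$. Second, Cauchy-Schwarz on each dyadic shell gives
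\begin{equation}\label{eq:shell}
F_n^2\leq CW(2^n)\Big(\sum_{i\leq n+1}2^{id/2}\sqrt{E_i}\Big)^2\leq Ca_n\sum_{i\leq n+1}2^{(i-n)d/2}E_i .
\end{equation}

Consider the indices with $F_{n+1}>2F_n$. Since $a_{n+1}\leq2^da_n$, we have $1/a_n\leq C/F_{n+1}$. Along these indices $F_{n+1}$ grows geometrically, so they contribute a finite amount to $\sum1/a_n$. For the other indices, \eqref{eq:shell} gives
\begin{equation}
\frac1{a_n}\leq C\sum_{i\leq n+1}2^{(i-n)d/2}\frac{E_i}{F_i^2}.
\end{equation}
Their contribution is at most $C\sum_iE_i/F_i^2$. This is finite, because $E_i/F_i^2\leq1/F_{i-1}-1/F_i$ for $i\geq1$.

Hence, if the series diverges, then $h=0$ almost everywhere, and so $b_\phi=0$ for almost every $\phi$. By \eqref{eq:sym} and continuity of $\phi\mapsto\psi_\phi$, the components of $b_\theta$ are orthogonal to $\mathcal H_0$ for \textit{every} $\theta$. The components of $\chi_\theta$ lie in $\mathcal H_0$, so $h\equiv0$. By \eqref{eq:risk}, $M$ does not dominate $M_*$.
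\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:minimax}]
Dividing \eqref{eq:avgain} by $L^d$ and letting $L\to\infty$ shows that $\sup_\theta R(M,\theta)\geq\|\nabla\psi\|^2$ for every probe and strategy.

For a general state, we may purify $\rho$ and ignore the purifying system. The inner products of the shifted pure states are given by the characteristic function of $\mu$. Hence two pure models with the same $\mu$ are related by a $\theta$-independent isometry between their closed spans, and they have the same risk functions.

Append an independent Gaussian probe, shifted by the same $\theta$, and ignore it too. This replaces $\mu$ by its convolution with a centred Gaussian, of variance $\delta$ say. The convolution has finite Fisher information, so it equals $\varphi_\delta^2dp$ for a probe $\varphi_\delta$. By the first paragraph, $\|\nabla\varphi_\delta\|^2\leq r$. As $\delta\to0$, a subsequence converges weakly in $H^1$ and, by Rellich's theorem, locally in $L^2$. Its limit $\psi\geq0$ satisfies $\mu=\psi^2dp$ and $\|\nabla\psi\|^2\leq r$.
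\end{proof}

\section{Proof of Theorem \ref{thm:tests}(ii)}\label{app:inadm}
We first bound the gain of the square-root measurement for one prior, and then remove the prior.

\begin{lemma}\label{lem:SRM}
Let $w$ be a bounded, strictly positive probability density on $\R^d$ with finite second moment. There is a strategy $M_w$ with
\begin{equation}
R_*-\int w(\theta)R(M_w,\theta)\,d\theta\geq\frac{3}{8(2\pi)^d\|w\|_\infty}\int\Phi(k)|\hat w(k)|^2dk .
\end{equation}
\end{lemma}
\begin{proof}
Let $T,T_j:L^2(d\theta)\to\mathcal H_0$ be the Hilbert-Schmidt operators with kernels
\begin{equation}
T(p,\theta)=\sqrt{w(\theta)}\,e^{-i\theta\cdot p}\psi(p),\qquad T_j(p,\theta)=\sqrt{w(\theta)}\,e^{-i\theta\cdot p}\partial_j\psi(p).
\end{equation}
Take a singular value decomposition $T=\sum_a\sigma_a|u_a\rangle\langle v_a|$ with $\sigma_a>0$. Since $w>0$, the range of $T$ is dense, so $\{u_a\}$ is a basis of $\mathcal H_0$. The functions $Tv$ and $T_jv$ are $\psi$ and $\partial_j\psi$ times one and the same function. Hence $T_j$ vanishes on $\ker T$.

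Put $G=T^\dagger T$ and $N_j=T^\dagger T_j$. Integrating $\psi\,\partial_j\psi=\partial_j(\psi^2)/2$ by parts gives
\begin{equation}\label{eq:N}
N_j(\theta,\phi)=-\tfrac i2(\theta_j-\phi_j)G(\theta,\phi).
\end{equation}
In particular, $N_j$ is Hermitian. Let $n^j_{ab}=\langle v_a,N_jv_b\rangle=\sigma_a\langle u_a,T_jv_b\rangle$. Writing $\|\cdot\|_2$ for the Hilbert-Schmidt norm, we obtain
\begin{equation}\label{eq:Rstar}
R_*=\sum_j\|T_j\|_2^2=\sum_{j,a,b}\tfrac12\big(\sigma_a^{-2}+\sigma_b^{-2}\big)|n^j_{ab}|^2 .
\end{equation}

Next we compute the Bayes risk of the square-root measurement. Let $U=\sum_a|u_a\rangle\langle v_a|$. Define $M_w(\mathcal A)=U1_{\mathcal A}U^\dagger$ on $\mathcal H_0$, and extend it arbitrarily to $\mathcal H_0^\perp$. The operator $\sqrt G=U^\dagger T$ has kernel $\sqrt G(x,\theta)=\sqrt{w(\theta)}\,(U^\dagger\psi_\theta)(x)$. The Bayes risk is therefore $\sum_j\|A_j\|_2^2$, where $A_j$ has kernel $(x_j-\theta_j)\sqrt G(x,\theta)$.

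We can write $A_j=V_j^\dagger-V_j$, where $V_j$ has kernel $\sqrt G(x,\theta)\theta_j$. The operator $V_j$ is Hilbert-Schmidt, as $w$ has finite second moment, and its range is orthogonal to $\ker G$. So the compression of $A_j$ to $\ker G$ is zero. By \eqref{eq:N},
\[
A_j\sqrt G+\sqrt GA_j=2iN_j .
\]
Since $N_j$ vanishes on $\ker G$, this identity shows that $A_j$ maps $\ker G$ into itself, and hence to zero. As $A_j$ is anti-Hermitian, it is supported on the closed span of the $v_a$. The same identity gives $(\sigma_a+\sigma_b)\langle v_a,A_jv_b\rangle=2in^j_{ab}$. Thus
\begin{equation}\label{eq:RSRM}
\int w\,R(M_w,\theta)\,d\theta=\sum_{j,a,b}\frac{4}{(\sigma_a+\sigma_b)^2}|n^j_{ab}|^2 .
\end{equation}

To compare \eqref{eq:Rstar} with \eqref{eq:RSRM}, we use that for $x,y>0$,
\begin{equation}\label{eq:scalar}
\frac12\Big(\frac1{x^2}+\frac1{y^2}\Big)-\frac4{(x+y)^2}\geq\frac38\,\frac{(y/x-x/y)^2}{x^2+y^2}.
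\end{equation}
Indeed, multiply by $(x^2+y^2)/2$ and put $z=2xy/(x^2+y^2)$. The inequality becomes $z^{-2}-2/(1+z)\geq\frac34(z^{-2}-1)$, which is equivalent to $(1-z)^2(1+3z)\geq0$.

Let $D_j=T_jT^\dagger-TT_j^\dagger$. Its matrix elements are $\langle u_a,D_ju_b\rangle=(\sigma_b/\sigma_a-\sigma_a/\sigma_b)n^j_{ab}$. Therefore \eqref{eq:Rstar}--\eqref{eq:scalar} give
\begin{equation}\label{eq:Delta}
R_*-\int w\,R(M_w,\theta)\,d\theta\geq\frac38\sum_j\Delta_j,\qquad\Delta_j=\sum_{a,b}\frac{|\langle u_a,D_ju_b\rangle|^2}{\sigma_a^2+\sigma_b^2}.
\end{equation}

It remains to bound $\Delta_j$ from below. By Plancherel's theorem, $\|T^\dagger u\|^2\leq(2\pi)^d\|w\|_\infty\int\psi^2|u|^2$. For any Hilbert-Schmidt operator $B$ on $\mathcal H_0$, Cauchy-Schwarz then gives
\begin{align}
|\Tr(B^\dagger D_j)|^2&\leq\Delta_j\big(\|T^\dagger B\|_2^2+\|T^\dagger B^\dagger\|_2^2\big)\nonumber\\
&\leq\Delta_j(2\pi)^d\|w\|_\infty\iint\big[\psi(p)^2+\psi(q)^2\big]|B(p,q)|^2dp\,dq .
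\end{align}
Choose $B(p,q)=D_j(p,q)/[\psi(p)^2+\psi(q)^2+\delta]$ and let $\delta\downarrow0$. This yields
\begin{equation}\label{eq:Dbound}
(2\pi)^d\|w\|_\infty\Delta_j\geq\iint\frac{|D_j(p,q)|^2}{\psi(p)^2+\psi(q)^2}\,dp\,dq .
\end{equation}
Finally, $D_j(p,q)=\hat w(p-q)[\partial_j\psi(p)\psi(q)-\psi(p)\partial_j\psi(q)]$. So the right side of \eqref{eq:Dbound}, summed over $j$, equals $\int\Phi|\hat w|^2$. Together with \eqref{eq:Delta}, this proves the Lemma.
\end{proof}

The next Lemma is the usual separation argument of decision theory \cite{Stein55}, written for POVMs.

\begin{lemma}\label{lem:separate}
Let $r:\R^d\to\R$. Suppose that for every finitely supported probability measure $\nu$, some strategy satisfies $\int R(M,\theta)d\nu\leq\int r\,d\nu$. Then a single strategy satisfies $R(M,\theta)\leq r(\theta)$ for all $\theta$.
\end{lemma}
\begin{proof}
Allow outcomes in the one-point compactification $\Omega$ of $\R^d$, with infinite loss at infinity. POVMs on $\Omega$ correspond to positive unital maps from $C(\Omega)$ to the bounded operators. They form a convex set that is compact under pointwise weak-operator convergence. Each $R(\cdot,\theta)$ is affine. It is also lower semicontinuous, being the supremum of the risks for truncated losses.

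Fix a finite set $F\subset\R^d$. Let $\mathcal C\subseteq[0,\infty)^F$ consist of the vectors $y$ for which some $M$ has $R(M,\theta)\leq y_\theta$ on $F$. This set is non-empty, convex and closed, and it is stable under increasing any coordinate. If $r|_F\notin\mathcal C$, strict separation gives a probability vector $\nu$ with $\nu\cdot r<\inf_{y\in\mathcal C}\nu\cdot y$. As $y\geq0$ on $\mathcal C$, this remains true if we add a small constant to each entry of $\nu$ and renormalise. Now $\nu$ has full support, so the strategy supplied by the hypothesis has finite risk on $F$. Its risk vector lies in $\mathcal C$, which is a contradiction.

Hence the closed sets $\{M:R(M,\theta)\leq r(\theta)\}$ have the finite intersection property, and so have a common element. Its outcome $\infty$ has probability zero in every $\psi_\theta$, and may be relabelled as $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tests}(ii)]
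Fix an even, strictly positive Schwartz probability density $\kappa$ with $\hat\kappa$ supported in the unit ball. For example, take an even real bump function $\varphi$ supported in $|k|\leq1/2$, convolve $|\hat\varphi|^2$ with a Gaussian, and normalise. Put $\kappa_L(\theta)=L^{-d}\kappa(\theta/L)$.

Given a finitely supported $\nu$, let $w=\nu*\kappa_L$. Then $\hat w$ is supported in $|k|\leq1/L$. Fourier inversion and Cauchy-Schwarz give
\begin{equation}
\|w\|_\infty^2\leq(2\pi)^{-2d}L^{-d}I(L)\int\Phi|\hat w|^2 .
\end{equation}
Since $\frac38(2\pi)^d\geq1$, Lemma \ref{lem:SRM} implies
\begin{equation}
R_*-\int w\,R(M_w,\theta)\,d\theta\geq\frac{L^d\|w\|_\infty}{I(L)}\geq\frac{L^dw(0)}{I(L)}=\int\frac{\kappa(\theta/L)}{I(L)}\,d\nu(\theta).
\end{equation}
Consider the strategy that draws $t$ from $\kappa_L$, applies $e^{-it\cdot P}$, measures $M_w$ and subtracts $t$ from the outcome. Its Bayes risk under $\nu$ equals that of $M_w$ under $w$. By Lemma \ref{lem:separate}, there is a strategy $M$ with
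\begin{equation}
R(M,\theta)\leq R_*-\kappa(\theta/L)/I(L)\qquad\text{for all }\theta .
\end{equation}
Both claims follow, as $\kappa$ is continuous and strictly positive.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
To apply Theorem \ref{thm:tests}(ii), we must convert a heavy tail of $Z$ into a lower bound on $\Phi$. For a unit vector $e$, define the truncated fourth moment
\begin{equation}
V(e,\ell)=\E\big[(e\cdot Z)^4;\,|Z|\leq\ell\big].
\end{equation}

\begin{lemma}\label{lem:moment}
For every unit vector $e$, every $t>0$ and all $0<\ell,s\leq1/t$,
\begin{equation}
V(e,\ell)\leq C\big[t^{-2}\Phi(te)+\ell^2W(s)+s^2W(1/t)\big].
\end{equation}
\end{lemma}
\begin{proof}
Let a prime denote the derivative along $e$. Define
\begin{equation}
m=\frac{\psi^{te}+\psi}2,\qquad u=\frac{\psi^{te}-\psi}t,\qquad y=\frac um,\qquad\omega=u'-ym',\qquad r=m'-u .
\end{equation}
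We set $y=0$ on $\{m=0\}$, where $u$, $u'$ and $m'$ vanish almost everywhere. Note that $|y|\leq2/t$. We have $m\omega=[\psi(\psi^{te})'-\psi^{te}\psi']/t$ and $4m^2\geq\psi^2+(\psi^{te})^2$. Also $r=g(X)\psi$, where
\[
|g(x)|=\big|(e\cdot x)\cos(te\cdot x/2)-(2/t)\sin(te\cdot x/2)\big|\leq C|x|\min(1,t|x|).
\]
Hence
\begin{equation}\label{eq:omega}
\|\omega\|\leq2\sqrt{\Phi(te)}/t,\qquad\|r\|\leq C\sqrt{W(1/t)} .
\end{equation}
If $\zeta$ is smooth with $\zeta(0)=0$ and derivative $\dot\zeta$, then $m\zeta(y)\in H^1$ and
\begin{equation}\label{eq:chain}
(m\zeta(y))'=m'\zeta(y)+\dot\zeta(y)\,\omega .
\end{equation}
This follows from the chain rule, after replacing $m$ by $m+\delta$ and letting $\delta\downarrow0$.

Let $\varphi=\varphi(y)=y/(1+y^2/s^2)$, so that $|\varphi|\leq\min(|y|,s)$ and $|\dot\varphi|\leq1$. Split $u=u_1+u_2$ with $u_1=m\varphi$. We will bound $\|u_1'\|$ and $\|u_2\|$.

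Both $u$ and $m\varphi^2$ lie in $H^1$, so the derivative of their product integrates to zero. Using \eqref{eq:chain} and $mu'=m\omega+um'$, this reads
\begin{equation}
0=\int\big[2um'\varphi^2+\omega\,(m\varphi^2+2u\varphi\dot\varphi)\big].
\end{equation}
Substitute $m'=u+r$ and use $|m\varphi|\leq|u|$. We obtain $2\|u\varphi\|^2\leq\|u\varphi\|(2s\|r\|+3\|\omega\|)$. By \eqref{eq:chain}, $u_1'=u\varphi+r\varphi+\dot\varphi\,\omega$, and so
\begin{equation}\label{eq:u1}
\|u_1'\|\leq C(\|\omega\|+s\|r\|).
\end{equation}
Next, $|u_2|=|u|y^2/(s^2+y^2)\leq2Q(u,sm)\leq2Q(m',sm)+2|r|$. By Lemma \ref{lem:LV}, \eqref{eq:omega} and $s\leq1/t$,
\begin{equation}\label{eq:u2}
\|u_2\|\leq C\sqrt{W(s)} .
\end{equation}

Let $\Pi$ be the spectral projection onto $|X|\leq\ell$. Then $\|\Pi u'\|\leq\|u_1'\|+\ell\|u_2\|$. Since $t\ell\leq1$, we also have
\begin{equation}
\|\Pi u'\|^2=\E\big[(e\cdot Z)^2\,4t^{-2}\sin^2(te\cdot Z/2);\,|Z|\leq\ell\big]\geq\tfrac12V(e,\ell).
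\end{equation}
The Lemma now follows from \eqref{eq:omega}, \eqref{eq:u1} and \eqref{eq:u2}.
\end{proof}

\begin{lemma}\label{lem:Phi}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every probe, $\Phi(k)\geq c|k|^2$ for all small $k$.
\item Suppose that $W(L)\leq CL^{-\beta}$ for $L\geq1$, where $0<\beta<2$. Put $\gamma=\beta^2/(2+\beta)$. Then, for $1\leq\ell\leq1/t$,
\begin{equation}\label{eq:Philower}
t^{-2}\Phi(te)\geq cV(e,\ell)-C(t\ell)^\gamma\ell^{2-\beta}.
\end{equation}
\item If in addition $V(e,\ell)\geq c\ell^{2-\beta}$ for all $e$ and all large $\ell$, then $\Phi(k)\geq c|k|^\beta$ for all small $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $\ell$ with $\Prob(|Z|\leq\ell)>0$. As $Z$ has a density, $\min_eV(e,\ell)>0$. In Lemma \ref{lem:moment}, choose first $s$ large and then $t$ small, so that the last two terms contribute less than half of this minimum.

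(ii) Take $s=(t\ell)^{2/(2+\beta)}/t$, which lies in $[1,1/t]$. Then both $\ell^2W(s)$ and $s^2W(1/t)$ are at most $C(t\ell)^\gamma\ell^{2-\beta}$.

(iii) In \eqref{eq:Philower}, fix $t\ell$ to be a sufficiently small constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the identity
\begin{equation}\label{eq:Wtail}
W(L)=\frac4{L^2}\int_0^Lx^3\,\Prob(|Z|>x)\,dx+2\int_L^\infty x\,\Prob(|Z|>x)\,dx .
\end{equation}
In case (i), it gives $W(L)=O(1/L)$ for $d=1$ and $W(L)=O(L^{-2}\log L)$ for $d=2$. In both cases the series in Theorem \ref{thm:tests}(i) diverges.

In the other cases, by Theorem \ref{thm:tests}(ii), it suffices to show that $1/\Phi$ is integrable near zero. In case (iii), this follows from Lemma \ref{lem:Phi}(i).

In case (ii), put $\beta=\alpha-2\in(0,d)$. By \eqref{eq:Wtail}, $W(L)\leq CL^{-\beta}$. For a small fixed $\delta$ and all large $\ell$,
\begin{equation}\label{eq:fourth}
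\E\big[|Z|^4;|Z|\leq\ell\big]\geq(\delta\ell)^4\big[\Prob(|Z|>\delta\ell)-\Prob(|Z|>\ell)\big]\geq c\ell^{2-\beta}.
\end{equation}
If $d=1$, Lemma \ref{lem:Phi}(iii) gives $\Phi(k)\geq c|k|^\beta$ with $\beta<1$, as required.

If $d=2$, the tail may be heavy in only one direction, which may depend on the scale. Weight the law of $Z$ by $|Z|^41_{\{|Z|\leq\ell\}}$ and normalise it. Under this law, the second-moment matrix of $Z/|Z|$ has trace one. Let $e_\ell$ be a unit eigenvector with eigenvalue at least $1/2$. Jensen's inequality and \eqref{eq:fourth} give
\[
V(e,\ell)\geq c\,(e\cdot e_\ell)^4\ell^{2-\beta}.
\]
Take $\ell=t^{-1/2}$, and fix $\epsilon>0$ with $4\epsilon<\gamma/2$ and $5\epsilon\leq1-\beta/2$. If $t$ is small and $|e\cdot e_\ell|\geq t^\epsilon$, then \eqref{eq:Philower} gives
\begin{equation}
t^{-2}\Phi(te)\geq t^{\beta/2-1}\big(ct^{4\epsilon}-Ct^{\gamma/2}\big)\geq ct^{-\epsilon}.
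\end{equation}
The remaining directions have total angle $O(t^\epsilon)$, and for them $\Phi(te)\geq ct^2$ by Lemma \ref{lem:Phi}(i). So the integral of $1/\Phi(te)$ over directions is $O(t^{\epsilon-2})$. This is integrable against $t\,dt$ near zero.
\end{proof}

\section{Proof of Theorem \ref{thm:HL}}\label{app:HL}
Let $\psi\geq0$ be the normalised Dirichlet ground state of $K$, extended by zero. We use three standard facts about bounded convex domains. The lowest Dirichlet eigenvalue is simple. A function in $H^1(\R^d)$ that vanishes outside $K$ lies in $H_0^1(K)$. A function $v\in H^1_0(K)$ with $\Delta v\in L^2(K)$ lies in $H^2(K)$ \cite{Grisvard}. In particular, $\psi|_K\in H^2(K)$.

\begin{lemma}\label{lem:ground}
For the ground state, $W(L)\asymp1/L$ and $\Prob(|Z|>L)\asymp L^{-3}$. Moreover, $V(e,\ell)\geq c\ell$ for all unit vectors $e$ and all large $\ell$.
\end{lemma}
\begin{proof}
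Translating $K$ does not change the law of $Z$, so assume that $0\in K$. Let $K_\delta=K\setminus(1-\delta)K$. By convexity, $K_\delta$ contains the points of $K$ within $c\delta$ of $\partial K$, and lies within $C\delta$ of $\partial K$. Let $n$ be the outward normal, so that $p\cdot n\geq c$ on $\partial K$. Integration along rays gives
\begin{equation}\label{eq:layer}
\frac1\delta\int_{K_\delta}(\partial_e\psi)^2=\frac1\delta\int_{1-\delta}^1\tau^{d-1}\int_{\partial K}\partial_e\psi(\tau p)^2\,p\cdot n\,dS\,d\tau\;\longrightarrow\;\int_{\partial K}(\partial_e\psi)^2\,p\cdot n\,dS
\end{equation}
as $\delta\to0$. Here we used that dilations are continuous on $H^1(K)$, and that the trace is continuous from $H^1(K)$ to $L^2(\partial K)$. Both sides are quadratic forms in $e$, so the convergence is uniform over unit vectors.

The limit is positive for every unit $e$. Otherwise $\partial_e\psi$ would lie in $H_0^1(K)$, solve the ground-state equation and be orthogonal to $\psi$. It would then vanish, which is impossible for a non-zero $\psi\in H^1(\R^d)$ of bounded support.

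If $p$ and $p+k$ both lie in $K$, so does the segment joining them. If only one of them does, that point lies in $K_{C|k|}$. Hence, for small $k$,
\begin{equation}
\|\nabla\psi^k-\nabla\psi\|^2\leq|k|^2\|\nabla^2\psi\|^2_{L^2(K)}+2\int_{K_{C|k|}}|\nabla\psi|^2\leq C|k| .
\end{equation}
Conversely, suppose that $p\in K$ is within $1/(2L)$ of $\partial K$. A supporting hyperplane shows that $p+k\notin\bar K$ for a fixed fraction of the $k$ with $|k|\leq1/L$. By \eqref{eq:layer}, the average of $\|\partial_e\psi^k-\partial_e\psi\|^2$ over $|k|\leq1/L$ is therefore at least $c/L$. The same average of $|e^{-ik\cdot z}-1|^2$ is comparable to $\min(1,|z|^2/L^2)$, uniformly in $z$. So, for large $L$,
\begin{equation}\label{eq:twosided}
\frac cL\leq\E\big[(e\cdot Z)^2\min(1,|Z|^2/L^2)\big]\leq W(L)\leq\frac CL .
\end{equation}
In particular, $\Prob(|Z|>L)\leq W(L)/L^2\leq CL^{-3}$.

The events $|Z|\leq\epsilon L$ and $|Z|>L/\epsilon$ contribute at most $\epsilon^2W(\epsilon L)+W(L/\epsilon)\leq C\epsilon/L$ to the expectation in \eqref{eq:twosided}. For a small fixed $\epsilon$ and large $L$, it follows that
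\begin{equation}
\E\big[(e\cdot Z)^2;\,\epsilon L<|Z|\leq L/\epsilon\big]\geq c/L .
\end{equation}
This gives $\Prob(|Z|>\epsilon L)\geq cL^{-3}$. By Cauchy-Schwarz, it also gives
\[
V(e,L/\epsilon)\geq\frac{cL^{-2}}{\Prob(|Z|>\epsilon L)}\geq cL.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HL}]
Suppose that a protocol has risk at most $\lambda(K)$ everywhere. By Lemma \ref{lem:minimax}, its risk function is attained with a probe in $H_0^1(K)$ whose Dirichlet energy is at most $\lambda(K)$. That probe must be the ground state. So it suffices to compare strategies for the ground state.

For $d=1$, Lemma \ref{lem:ground} and Theorem \ref{thm:main}(i) give admissibility. For $d\geq2$, Lemmas \ref{lem:ground} and \ref{lem:Phi}(iii) give $\Phi(k)\geq c|k|$ for small $k$. Hence $I(L)\leq CL$ for large $L$. Theorem \ref{thm:tests} now gives inadmissibility, together with $c/L\leq\Gamma(L)\leq CW(L)\leq C/L$.
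\end{proof}

\section{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}
We first analyse one sensor, with $\psi(p)=\sqrt2\sin(\pi p)$ on $(0,1)$ and $\theta\in\R$.

\begin{lemma}\label{lem:onesensor}
For $a\geq2$ and $\epsilon>0$, the operator $X-\epsilon B_a$ is symmetric on the span of the $\psi_\theta$. Measuring it has risk at most
\begin{equation}
\pi^2-\frac\epsilon a\,H\Big(\frac\theta a\Big)+\frac{C\epsilon^2}{a+|\theta|},\qquad\text{where } H(x)=\frac{4(x-\sin x)}{x^3}>0,\quad H(0)=\frac23,
\end{equation}
and $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Write $s=p+q$ and $k=p-q$. The kernel \eqref{eq:kernel} is supported on $s\leq1/a\leq1/2$. There, $k^2/\sin\pi k$ is $O(|k|)$ and has bounded derivative. For fixed $p>0$, it follows that $J(q)=g_a(p,q)\psi(q)$ is Lipschitz, vanishes for $q\geq1/a$, and satisfies
\begin{equation}
|J(q)|\leq C/(p+q),\qquad|J'(q)|\leq C/(p+q)^2 .
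\end{equation}
Since $B_a\psi_\theta(p)=i\int J(q)e^{-i\theta q}dq$, the first bound gives $|B_a\psi_\theta(p)|\leq C\log[1+1/(ap)]$. If $|\theta|>a$, split the integral at $q=1/|\theta|$ and integrate the second part by parts. This gives
\[
|B_a\psi_\theta(p)|\leq C\log\Big(1+\frac1{|\theta|p}\Big)+\frac C{1+|\theta|p}\leq C\log\Big(1+\frac1{|\theta|p}\Big).
\]
The function $\log(1+1/x)$ is square integrable on $(0,\infty)$, so
\begin{equation}\label{eq:quad}
\|B_a\psi_\theta\|^2\leq C/(a+|\theta|).
\end{equation}

The kernel $g_a$ is real and antisymmetric, and $g_a(p,q)\psi(p)\psi(q)$ is bounded. Thus $X-\epsilon B_a$ is symmetric on the span of the $\psi_\theta$, which is dense in $L^2(0,1)$. Every densely defined symmetric operator has a self-adjoint extension on a larger Hilbert space \cite{AG}. Measuring such an extension has risk
\begin{equation}
\|(X-\epsilon B_a-\theta)\psi_\theta\|^2=\pi^2-2\epsilon\re\langle\chi_\theta,B_a\psi_\theta\rangle+\epsilon^2\|B_a\psi_\theta\|^2,
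\end{equation}
where $\chi_\theta=ie^{-i\theta p}\psi'$.

It remains to evaluate the linear term. We use the antisymmetry of $g_a$ and the identity $\psi'(p)\psi(q)-\psi(p)\psi'(q)=2\pi\sin\pi(q-p)$. All the integrals converge absolutely, and
\begin{align}
2\re\langle\chi_\theta,B_a\psi_\theta\rangle&=\iint e^{i\theta(p-q)}g_a(p,q)\big[\psi'(p)\psi(q)-\psi(p)\psi'(q)\big]dp\,dq\nonumber\\
&=\int_{-1/a}^{1/a}e^{i\theta k}\,2k^2\int_{|k|}^{1/a}\frac{1-as}{s^3}\,ds\,dk\nonumber\\
&=\int_{-1/a}^{1/a}e^{i\theta k}(1-a|k|)^2dk=\frac1aH\Big(\frac\theta a\Big).
\end{align}
Together with \eqref{eq:quad}, this proves the Lemma.
\end{proof}

For one sensor, the positive term in this bound wins when $|\theta|$ is much larger than $a$. With two or more sensors, the loss on one is paid for by the gain on another.

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Put $r=1+|\theta|$. If sensor $j$ is chosen, then $y=\theta_{-j}+Z_{-j}$, where the subscript means that coordinate $j$ is omitted. Let $a_j$ be the resulting value of $a$, so that $1+|y|\leq a_j\leq2+|y|$. The state is a product, so measuring the other sensors leaves sensor $j$ unchanged. By Lemma \ref{lem:onesensor},
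\begin{equation}\label{eq:total}
d\pi^2-R(\theta)\geq\frac1d\sum_{j=1}^d\E\Big[\frac\epsilon{a_j}H\Big(\frac{\theta_j}{a_j}\Big)-\frac{C\epsilon^2}{a_j+|\theta_j|}\Big].
\end{equation}
For every $j$, we have $r\leq a_j+|\theta_j|+|Z|\leq(a_j+|\theta_j|)(1+|Z|)$. Hence
\[
\E\Big[\frac1{a_j+|\theta_j|}\Big]\leq\frac{1+\E|Z|}r .
\]

All the terms containing $H$ are positive. We keep only the one for which $|\theta_j|$ is smallest. Since $d\geq2$, this index satisfies $|\theta_{-j}|\geq|\theta|/\sqrt2$. On the event $|Z|\leq1/2$, which has a fixed positive probability, we then have $r/2\leq a_j\leq3r$ and $|\theta_j|/a_j\leq2$. So this term has expectation at least $c\epsilon/r$.

Thus the right side of \eqref{eq:total} is at least $(c\epsilon-C\epsilon^2)/r$, with constants that depend only on $d$. Taking $\epsilon$ small completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:classical}}\label{app:classical}
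\begin{proof}
Write the estimator as $x+\xi(x)$. Put $b(\theta)^2=\E|\xi(\theta+Z)|^2$ and $h(\theta)=-2\E[Z\cdot\xi(\theta+Z)]$, so that $R=R_*-h+b^2$. The hypothesis gives $b^2\leq h\leq2b\sqrt{R_*}$, so $h$ is bounded. Define
\[
F(L)=\sup_z\int_{|\theta-z|\leq L}h(\theta)\,d\theta .
\]
Take $L$ so large that $\Prob(|Z|\leq L)\geq1/2$. Then, for every $z$,
\begin{equation}
\int_{|x-z|\leq2L}|\xi|^2\leq2\int_{|\theta-z|\leq3L}b^2\leq CF(L).
\end{equation}
With $f_L$ as in Appendix \ref{app:adm}, let $\bar\xi(z)=\int f_L(\theta)\xi(\theta+z)d\theta$. Its Lipschitz constant $\Lambda_L$ satisfies
\begin{equation}\label{eq:Lip}
\Lambda_L\leq\frac CL\sup_z\int_{|x-z|\leq2L}|\xi|\leq CL^{d/2-1}\sqrt{F(L)} .
\end{equation}
As $Z$ is centred,
\[
\int f_L(\theta)h(\theta+z)\,d\theta=-2\E\big[Z\cdot(\bar\xi(z+Z)-\bar\xi(z))\big]\leq2R_*\Lambda_L .
\]
Hence $F(L)\leq2R_*\Lambda_L$, and \eqref{eq:Lip} gives $F(L)\leq CL^{d-2}$. Since $R_*-R\leq h$, this proves the second claim.

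If $d\leq2$, then $F$ is bounded, so $\int|\xi|^2=\int b^2\leq\int h<\infty$. Split $\xi$ into a compactly supported part and a part of arbitrarily small $L^2$ norm. The first bound in \eqref{eq:Lip} then shows that $\Lambda_L\to0$. As $F$ is non-decreasing, $F\equiv0$. Therefore $\xi=0$ almost everywhere. Since $Z$ has a density, $R\equiv R_*$.
\end{proof}

\end{document}
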